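\documentclass[12pt]{article}
\usepackage[top=1.1in, bottom=1.2in, left=0.8in, right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,float}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lgen}{\mathcal L}
\newcommand{\Var}{\mathsf{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Exact Cancellation of the Gaussian Step:\\
A Short Proof of the Stationary Bias Bound for Tamed SGLD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Chen bounded the stationary bias of tamed stochastic gradient Langevin dynamics by the sum of an Euler residual, an envelope residual, and an oracle residual. Their proof expands the Poisson solution to second order in the whole increment, and it needs a \(\gamma\)-H\"older Hessian. This paper gives a shorter proof in which the Gaussian increment is never expanded. We test invariance on a corrected Poisson solution, chosen so that the Gaussian step acts on it exactly. One first-order expansion in the drift then writes the bias as a sum of three terms. The H\"older hypothesis is not needed, and the Euler residual at stepsize \(\eta\) improves from \(\eta^{\gamma/2}\) to \(\eta^{1/2}\). If the hypothesis is kept, the residual is \(\eta^{(1+\gamma)/2}\). The same identity gives stationary consistency.

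\medskip\noindent
\textbf{AMS subject classification:} Primary 65C30; Secondary 60J22, 60J60.

\smallskip\noindent
\textbf{Key Words:} Tamed SGLD; stationary bias; Poisson equation; corrected test function; Bernoulli generating function.
\end{abstract}

\section{Introduction}

A Langevin step has a drift part of size \(\eta\) and a Gaussian part of size \(\sqrt\eta\). The usual analysis of stationary bias expands a test function in both parts at once. The Gaussian part forces this expansion to second order. It also sets the size of the remainder and the smoothness needed to control it. This paper removes the Gaussian part before anything is expanded.

We work with the tamed stochastic gradient Langevin dynamics (SGLD) of Zhou and Chen~\cite{ZC}. The target is \(\pi\propto e^{-\beta F}\) on \(\R^d\), with drift \(b=-\nabla F\). Given an unbiased estimator \(g(x,U)\) of \(\nabla F(x)\) and a deterministic envelope \(A_\eta\ge0\), one step is
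\begin{equation}\label{eq:step}
 x\longmapsto x-\eta\,\frac{g(x,U)}{1+\eta^\alpha A_\eta(x)}+\sqrt{2h}\,Z,
 \qquad h=\eta/\beta,\quad Z\sim N(0,I_d).
\end{equation}
Let \(\pi_\eta\) be an invariant law, and let \(\Var_x(\varepsilon_\eta)\) be the variance of the tamed oracle at \(x\). Their main result, \cite[Theorem~7.5]{ZC}, is the bound
\begin{equation}\label{eq:ZC}
 |\pi_\eta(H)-\pi(H)|
 \le C\int(1+\|x\|^m)\Big[\eta^{\gamma/2}+\eta^\alpha A_\eta(x)\|b(x)\|
 +\eta\,\Var_x(\varepsilon_\eta)\Big]\pi_\eta(\mathrm dx),
\end{equation}
with \(C\) and \(m\) independent of small \(\eta\). It applies to observables \(H\) whose Poisson solution \(u\) has polynomially weighted \(C^{2,\gamma}\) bounds, \(0<\gamma\le1\).

The Gaussian step changes the expectation of \(u\) by \(h\Delta u\) only approximately. We ask for a function \(f\) whose expectation it changes by exactly \(h\Delta u\). In Fourier variables, with \(t=h\|\xi\|^2\), the requirement reads \((e^{-t}-1)\widehat f=-t\widehat u\). This suggests
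\[
 \widehat f=\Big(\frac{t}{e^t-1}+t\Big)\widehat u,
 \qquad\text{that is,}\qquad f=w-h\Delta u,
\]
where \(w\) is a mollification of \(u\) at scale \(\sqrt h\). The results all come from testing invariance on this \(f\).
\begin{itemize}
\item We prove \eqref{eq:ZC} with \(\eta^{1/2}\) in place of \(\eta^{\gamma/2}\), and without the H\"older hypothesis. The whole proof is Lemma~\ref{lem:cancel} and Theorem~\ref{thm:main}. It treats exact and stochastic gradients together.
\item Under the H\"older hypothesis, the Euler residual becomes \(\eta^{(1+\gamma)/2}\). This order is optimal for \(\gamma=1\).
\item The stationary consistency theorems of \cite{ZC} follow from the same identity, with no separate tail estimate and no additional covariance condition.
\end{itemize}

\paragraph{Relation to existing bias analyses.}
The Poisson-equation approach to stationary bias is standard. See Mattingly, Stuart and Tretyakov~\cite{MST}, Vollmer, Zygalakis and Teh~\cite{VZT} for SGLD, and Fang, Shao and Xu~\cite{FSX} for its form as Stein's method. These works and \cite{ZC} expand the Poisson solution in the full increment. The companion paper \cite{ZC2} uses \eqref{eq:ZC} by citation, and we know of no other proof of it.

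The closest earlier idea is due to Shardlow~\cite[Theorem~6.9]{Sh}. In his scheme for the sticky CIR process, the random step is a resolvent \((I-h\Lgen_1)^{-1}\). He removes it exactly by testing invariance on \(I-h\Lgen_1\) applied to the Poisson solution. The Gaussian step has no inverse on \(C^2\) functions, and Lemma~\ref{lem:cancel} is our substitute. Its multiplier \(t/(e^t-1)\) is the Bernoulli generating function from the classical Euler--Maclaurin formula.

Other exact treatments of the Gaussian step are known for log-concave targets. Altschuler and Talwar~\cite{AT} prove concentration with a test function adapted to Gaussian convolution. Xin and Zhang~\cite{XZ} derive exact drift--heat identities for a time-averaged density, and then estimate the resulting fluxes. For strongly convex potentials, first-order Wasserstein bias without third derivatives is proved in \cite{PeW,PaW}. No result from any of these papers is used below.

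Table~\ref{tab:comparison} compares the two proofs of \eqref{eq:ZC}. The one ingredient that we add is the mollifier.

\begin{table}[H]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & Proof in \cite{ZC} & Present proof\\
\midrule
Taylor expansion & Second order, full increment & First order, drift step only\\
Quadratic terms to evaluate & Three pure and three mixed & None\\
Gaussian remainder & Order \(2+\gamma\) & None\\
Stochastic gradients & Second pass through the expansion & Same computation\\
Weighted regularity of \(u\) & \(C^{2,\gamma}\) & \(C^2\)\\
Euler residual & \(\eta^{\gamma/2}\) & \(\eta^{1/2}\)\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:model} states the assumptions. Section~\ref{sec:main} proves the bias bound. Section~\ref{sec:consistency}, which is not needed for that bound, treats stability and consistency. Section~\ref{sec:discussion} describes the scope of the method.

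\section{Model and Assumptions}\label{sec:model}

Let \(F\in C^1(\R^d)\), and write \(\Lgen f=\langle b,\nabla f\rangle+\beta^{-1}\Delta f\). Throughout, \(0<\eta\le1\), \(0<\alpha<1/2\), and \(A_\eta:\R^d\to[0,\infty)\) is measurable. The oracle is \(g(x,U)=\nabla F(x)+\zeta(x,U)\), where \(\zeta\) is jointly measurable and \(\E\zeta(x,U)=0\). The current state, \(U\), and \(Z\) are independent. We write \(Q_\eta\) for the Markov kernel of \eqref{eq:step}.

The tamed stochastic drift, its mean, and its fluctuation are
\[
 \widehat b_\eta(x,U)=\frac{b(x)-\zeta(x,U)}{1+\eta^\alpha A_\eta(x)},\qquad
 b_\eta(x)=\frac{b(x)}{1+\eta^\alpha A_\eta(x)},\qquad
 \varepsilon_\eta=\widehat b_\eta-b_\eta .
\]
With \(\Var_x(\varepsilon_\eta)=\E\|\varepsilon_\eta(x,U)\|^2\), the definitions give
\begin{equation}\label{eq:elementary}
 \|b_\eta\|\le\|b\|,\qquad
 \|b-b_\eta\|\le\eta^\alpha A_\eta\|b\|,\qquad
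 \E\|\widehat b_\eta(x,U)\|^2=\|b_\eta(x)\|^2+\Var_x(\varepsilon_\eta).
\end{equation}

\begin{assumption}[Poisson solution]\label{as:poisson}
The equation \(\Lgen u=H-\pi(H)\) has a solution \(u\in C^2(\R^d)\) such that, for some \(K,k\ge0\),
\begin{equation}\label{eq:u}
 \|\nabla u(x)\|+\|\nabla^2u(x)\|\le K(1+\|x\|)^k,\qquad x\in\R^d.
\end{equation}
\end{assumption}

\begin{assumption}[Polynomial growth of drift and oracle]\label{as:growth}
For some \(r,s\ge0\) and all \(x\),
\[
 \|b(x)\|\le K(1+\|x\|)^{r+1},\qquad
 \E\|\zeta(x,U)\|^{k+2}\le K(1+\|x\|)^s .
\]
\end{assumption}

Both assumptions follow from the hypotheses of \cite[Theorem~7.5]{ZC}. The first is Assumption~6.2 there, with its H\"older condition deleted. The drift bound follows from their Assumption~3.1. Their Taylor remainder calls for an oracle moment of order \(k+2+\gamma\), and Jensen's inequality then gives order \(k+2\).

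Set \(m=\max\{(r+1)(k+2),s\}\). Since the denominator is at least one,
\begin{equation}\label{eq:moment}
 \E\|\widehat b_\eta(x,U)\|^{k+2}\le C(1+\|x\|^m).
\end{equation}
Here and in Section~\ref{sec:main}, \(C\) depends only on \(d,\beta,K,k,r,s\). In particular, it does not depend on \(\eta\) or on the envelope.

\section{Gaussian Cancellation and the Stationary Bias Bound}\label{sec:main}

We first construct the test function, and then insert it into the invariance relation.

\subsection{The corrected test function}

\begin{lemma}[Exact cancellation of the Gaussian step]\label{lem:cancel}
Let \(u\in C^2(\R^d)\) satisfy \eqref{eq:u}, and let \(h=\eta/\beta\). There is \(w\in C^2(\R^d)\) such that, for all \(x\),
\begin{gather}
 \E\big[(w-h\Delta u)(x+\sqrt{2h}\,Z)\big]=w(x),\label{eq:cancel}\\
 \|\nabla w(x)-\nabla u(x)\|\le C\sqrt\eta\,(1+\|x\|)^k,\qquad
 \|\nabla^2w(x)\|\le C(1+\|x\|)^k.\label{eq:w}
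\end{gather}
\end{lemma}

\begin{proof}
The function \(B(t)=t/(e^t-1)\), with \(B(0)=1\), is smooth on \(\R\). It decays exponentially as \(t\to+\infty\), and so do all its derivatives. Hence \(B(\|\xi\|^2)=\int e^{-i\langle\xi,y\rangle}\kappa(y)\dd y\) for a real, even Schwartz function \(\kappa\) of integral one. Put \(\kappa_h=h^{-d/2}\kappa(\cdot/\sqrt h)\) and
\[
 w(x)=(\kappa_h*u)(x)=\int u(x-\sqrt h\,y)\,\kappa(y)\dd y .
\]
The density \(p_h\) of \(\sqrt{2h}\,Z\) has Fourier transform \(e^{-h\|\xi\|^2}\). Thus the identity \(e^{-t}(B(t)+t)=B(t)\), at \(t=h\|\xi\|^2\), says that
\[
 p_h*\kappa_h-h\Delta p_h=\kappa_h .
\]
Convolving with \(u\) gives \eqref{eq:cancel}. Fubini's theorem and integration by parts apply because the kernels are Schwartz and \(u,\nabla u,\nabla^2u\) grow polynomially.

By \eqref{eq:u}, \(\|\nabla^2u\|\le C(1+\|x\|)^k(1+\|y\|)^k\) on the segment from \(x\) to \(x-\sqrt h\,y\). Along this segment \(\nabla u\) changes by at most \(\sqrt h\,\|y\|\) times the same bound. Integrating both bounds against \(|\kappa(y)|\) gives \eqref{eq:w}.
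\end{proof}

\subsection{The bias bound}

\begin{theorem}[Stationary bias bound]\label{thm:main}
Let Assumptions~\ref{as:poisson} and \ref{as:growth} hold, and let \(0<\eta\le1\). Every invariant probability measure \(\pi_\eta\) of \(Q_\eta\) with a finite moment of order \(m\) satisfies
\begin{equation}\label{eq:main}
 |\pi_\eta(H)-\pi(H)|
 \le C\int(1+\|x\|^m)\Big[\eta^{1/2}+\eta^\alpha A_\eta(x)\|b(x)\|
 +\eta\,\Var_x(\varepsilon_\eta)\Big]\pi_\eta(\mathrm dx).
\end{equation}
\end{theorem}

\begin{proof}
Let \(X\sim\pi_\eta\) and \(V=\widehat b_\eta(X,U)\). Then \(X\in L^m\), and \(V\in L^{k+2}\) by \eqref{eq:moment}, so all expectations below are finite. By invariance, \(X+\eta V+\sqrt{2h}\,Z\) has the law of \(X\). Test this on \(w-h\Delta u\), and apply \eqref{eq:cancel} conditionally on \((X,U)\):
\begin{equation}\label{eq:invariance}
 \E\big[w(X)-h\Delta u(X)\big]=\E\,w(X+\eta V).
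\end{equation}
Define \(R\) by \(w(X+\eta V)=w(X)+\eta\langle V,\nabla w(X)\rangle+\eta R\). Since \(\E[V\mid X]=b_\eta(X)\), equation \eqref{eq:invariance} becomes
\(\beta^{-1}\pi_\eta(\Delta u)=-\pi_\eta(\langle b_\eta,\nabla w\rangle)-\E R\).
Adding \(\pi_\eta(\langle b,\nabla u\rangle)\) gives
\begin{equation}\label{eq:identity}
 \pi_\eta(\Lgen u)
 =\pi_\eta\big(\langle b_\eta,\nabla u-\nabla w\rangle\big)
 +\pi_\eta\big(\langle b-b_\eta,\nabla u\rangle\big)-\E R .
\end{equation}
The left side is \(\pi_\eta(H)-\pi(H)\). By \eqref{eq:elementary}, \eqref{eq:u} and \eqref{eq:w}, the two integrands on the right are bounded in absolute value by
\[
 C\sqrt\eta\,(1+\|x\|)^{k+r+1}
 \qquad\text{and}\qquad
 C(1+\|x\|)^k\,\eta^\alpha A_\eta(x)\|b(x)\| .
\]
The Hessian bound in \eqref{eq:w} gives
\[
 |R|\le C\eta\|V\|^2(1+\|X\|+\|V\|)^k
 \le C\eta\big[(1+\|X\|)^k\|V\|^2+\|V\|^{k+2}\big].
\]
By \eqref{eq:elementary}, \eqref{eq:moment} and \(k+2r+2\le m\), the mean of the right side given \(X=x\) is at most \(C(1+\|x\|^m)[\eta+\eta\Var_x(\varepsilon_\eta)]\). Summing the three bounds proves \eqref{eq:main}.
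\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~7.5]{ZC}. Indeed, \(\eta^{1/2}\le\eta^{\gamma/2}\), and the moment of order \(m\) is finite whenever the right side of \eqref{eq:ZC} is finite. The choice \(\zeta=0\) gives the exact-gradient bound \cite[Corollary~6.5]{ZC}.

\subsection{A sharper Euler residual}

The H\"older hypothesis of \cite{ZC} has not been used. If it is available, it improves the rate further.

\begin{corollary}[Euler residual under a H\"older Hessian]\label{cor:holder}
In Theorem~\ref{thm:main}, suppose also that, for some \(0<\gamma\le1\),
\[
 \|\nabla^2u(x)-\nabla^2u(y)\|\le K(1+\|x\|+\|y\|)^k\|x-y\|^\gamma,\qquad x,y\in\R^d .
\]
Then \eqref{eq:main} holds with \(\eta^{(1+\gamma)/2}\) in place of \(\eta^{1/2}\).
\end{corollary}

\begin{proof}
Since \(\kappa\) is even, \(\int y\,\kappa(y)\dd y=0\). Therefore
\[
 \nabla w(x)-\nabla u(x)
 =\int\big[\nabla u(x-\sqrt h\,y)-\nabla u(x)+\sqrt h\,\nabla^2u(x)y\big]\kappa(y)\dd y .
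\]
The bracket has norm at most \(C(\sqrt h\,\|y\|)^{1+\gamma}(1+\|x\|)^k(1+\|y\|)^k\). So the first bound in \eqref{eq:w} holds with \(\eta^{(1+\gamma)/2}\). Use it in \eqref{eq:identity}, and note that \(\eta\le\eta^{(1+\gamma)/2}\).
\end{proof}

\begin{example}[Gaussian target]
Take \(d=\beta=1\), \(F(x)=x^2/2\), \(A_\eta=0\), and \(\zeta\sim N(0,\sigma^2)\). For \(H(x)=x^2\) we have \(u(x)=-x^2/2\), so \(\gamma=1\). The invariant law is a centered Gaussian whose variance \(v\) solves \(v=(1-\eta)^2v+\eta^2\sigma^2+2\eta\). Hence
\[
 \pi_\eta(H)-\pi(H)=\frac{\eta+\eta\sigma^2}{2-\eta}.
\]
The order \(\eta\) given by Corollary~\ref{cor:holder} is therefore attained.
\end{example}

\section{Stability and Stationary Consistency}\label{sec:consistency}

Like \eqref{eq:ZC}, Theorem~\ref{thm:main} takes the invariant law as given. This section shows that such laws exist under dissipativity and that \eqref{eq:identity} identifies their limit. It recovers \cite[Theorems~4.4, 5.4 and 7.3]{ZC}. Assumptions~\ref{as:poisson} and \ref{as:growth} are replaced by the following one, and constants may depend on its parameters.

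\begin{assumption}[Dissipativity and effective linearity]\label{as:stable}
There are \(a,K>0\), \(r\ge0\) and \(q\ge2\) such that, for all \(x\) and all small \(\eta\),
\begin{gather*}
 \langle x,b(x)\rangle\le K-a\|x\|^{r+2},\qquad A_\eta(x)\le K(1+\|x\|^r),\\
 \E\|\widehat b_\eta(x,U)\|^q\le K\eta^{-q\alpha}(1+\|x\|^q).
\end{gather*}
\end{assumption}

These are the stability inputs of \cite{ZC}. The last bound for \(\varepsilon_\eta\) is their Assumption~7.1(ii). For \(b_\eta\), note that their global, local hard, and hybrid envelopes all satisfy \(A_\eta\ge\bar A-c_S\eta^{-\alpha}\), where \(c_S\ge0\) and \(\|b(x)\|\le C(1+\bar A(x))(1+\|x\|)\). Hence \(1+\bar A\le(1+c_S)\eta^{-\alpha}(1+\eta^\alpha A_\eta)\), and \(\|b_\eta(x)\|\le C\eta^{-\alpha}(1+\|x\|)\).

The next proposition is the standard Lyapunov argument, also used in \cite{ZC}. We include it to keep the paper self-contained.

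\begin{proposition}[Invariant measures and uniform moments]\label{prop:stable}
Let Assumption~\ref{as:stable} hold, and put \(W(x)=1+\|x\|^q\). There are \(c,C>0\) such that, for all small \(\eta\),
\begin{equation}\label{eq:drift}
 Q_\eta W\le(1-c\eta)W+C\eta .
\end{equation}
Moreover, \(Q_\eta\) has an invariant probability measure, and each one satisfies \(\pi_\eta(W)\le C/c\).
\end{proposition}

\begin{proof}
The first two bounds of Assumption~\ref{as:stable} give
\[
 \langle x,b_\eta(x)\rangle\le K-\frac{a\|x\|^{r+2}}{1+K+K\|x\|^r}.
\]
Hence \(\langle b_\eta,\nabla W\rangle\le C-3cW\) for some \(c>0\). Write the step from \(x\) as \(x+\sqrt\eta\,N\), where \(N=\sqrt\eta\,\widehat b_\eta(x,U)+\sqrt{2/\beta}\,Z\). Taylor's formula and Young's inequality yield
\begin{align*}
 \eta^{-1}(Q_\eta W-W)(x)
 &\le\langle b_\eta,\nabla W\rangle(x)+C\,\E\big[(\|x\|+\|N\|)^{q-2}\|N\|^2\big]\\
 &\le C-2cW(x)+C\,\E\|N\|^q .
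\end{align*}
The third bound gives \(\E\|N\|^q\le C+C\eta^{q(1/2-\alpha)}W(x)\). Since \(\alpha<1/2\), \eqref{eq:drift} follows for small \(\eta\). By iteration, \(Q_\eta^nW\le(1-c\eta)^nW+C/c\).

The averages \(\mu_n=n^{-1}\sum_{j=1}^n\delta_0Q_\eta^j\) are therefore tight, and their densities are at most \((4\pi h)^{-d/2}\). By the Dunford--Pettis criterion, a subsequence converges weakly in \(L^1\), that is, against every bounded measurable \(f\). The limit is invariant because \(|\mu_n(Q_\eta f)-\mu_n(f)|\le2\|f\|_\infty/n\). Finally, every invariant \(\pi_\eta\) satisfies \(\pi_\eta(W\wedge M)\le\pi_\eta((Q_\eta^nW)\wedge M)\). Let \(n\to\infty\), and then \(M\to\infty\).
\end{proof}

\begin{theorem}[Stationary consistency]\label{thm:consistency}
Let Assumption~\ref{as:stable} hold. As in \cite[Assumption~5.1]{ZC}, suppose that \(\pi\) is the only probability measure \(\mu\) with \(\mu(\Lgen u)=0\) for all \(u\in C_c^\infty(\R^d)\). Then every choice of invariant laws satisfies \(\pi_\eta\Rightarrow\pi\) as \(\eta\downarrow0\). Also \(\pi_\eta(H)\to\pi(H)\) for every continuous \(H\) of polynomial growth of order less than \(q\).
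\end{theorem}

\begin{proof}
Let \(u\in C_c^\infty(\R^d)\), so that \eqref{eq:u} holds with \(k=0\). Take \(X\sim\pi_\eta\) and \(V=\widehat b_\eta(X,U)\). Proposition~\ref{prop:stable} and Assumption~\ref{as:stable} give \(\E\|X\|^2\le C\) and \(\E\|V\|^2\le C\eta^{-2\alpha}\). All expectations in the derivation of \eqref{eq:identity} are thus finite, and that identity holds. Since \(A_\eta\|b\|\) is bounded on the support of \(u\), uniformly in \(\eta\), it gives
\[
 |\pi_\eta(\Lgen u)|\le C_u\big(\sqrt\eta\,\E\|V\|+\eta^\alpha+\eta\,\E\|V\|^2\big)\longrightarrow0 .
\]
The family \((\pi_\eta)\) is tight, and \(\Lgen u\) is bounded and continuous. So every weak limit point is \(\pi\). The uniform moment of order \(q\) makes \(H\) uniformly integrable, which proves the last claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

Identity \eqref{eq:identity} does not use the form of the denominator. It holds for any drift \(V\) with the same moments, provided that \(Z\) is independent of \((X,V)\) and \(b_\eta(x)\) is read as \(\E[V\mid X=x]\). For a gradient-dependent denominator, the mean shift studied in \cite{ZC} then enters through \(b-b_\eta\) in the second term.

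The method has two limitations. The cancellation uses an additive Gaussian increment with constant covariance, so it does not cover multiplicative noise as it stands. The constants also involve absolute moments of \(\kappa\). As in \cite{ZC}, their dependence on the dimension is not tracked.

\end{document}
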